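# Limits on Sparse Support Recovery with Random Expander Matrices via a Volume Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the support of a sparse vector $\beta$ from a noisy sketch $\mathbf Y=\mathbf X\beta+\mathbf Z$, where the columns of $\mathbf X$ are random binary vectors of a fixed weight. Scarlett and Cevher determined the exact threshold on the number of measurements, using information-density tests, a change of measure, and a variance expansion for dependent sums. We give a short, self-contained proof of their theorem, including the strong converse, that needs none of these tools. Both directions follow from one elementary lemma on the volume occupied by a noisy sum of columns. The proof also shows that the threshold is attained by least squares, with no knowledge of the non-zero values or the noise level. The result for Gaussian non-zero entries then follows by averaging.

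## 1 Introduction

In linear sketching, a vector $\beta\in\mathbb R^p$ with $k$ non-zero entries is observed through

$$\mathbf Y=\mathbf X\beta+\mathbf Z, \tag{1}$$

where the matrix $\mathbf X\in\mathbb R^{n\times p}$ is known and $\mathbf Z$ is noise. The *support recovery* problem asks for the set $S=\{i:\beta_i\ne0\}$. Sparse binary matrices derived from expander graphs are cheap to store and apply [2], so it is natural to ask how many measurements they require.

Information-theoretic limits for Gaussian matrices were obtained in [3–5], with the exact threshold for fixed $k$ given in [5]. General i.i.d. matrices were treated in [6, 7], and thresholds of the same form appeared earlier in the theory of screening experiments [8]. Scarlett and Cevher [1] found the threshold for the standard random expander construction. Their analysis had to overcome two difficulties: the rows of $\mathbf X$ are dependent, and the decoder does not know which value sits at which position.

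In this paper, we prove their results by comparing volumes, in the spirit of Shannon's sphere packing [9]. The first difficulty disappears because a fixed-weight column is an i.i.d. column with a few bits flipped, and these flips change volumes only by a subexponential factor. The second disappears because we average over the true columns that a wrong support *omits*, so that it hardly matters which coefficients the wrong support uses. Section 3 compares the proofs and identifies the ideas taken from earlier work.

**Notation** Bold symbols denote vectors and matrices with $n$ rows, and $\mathbf X_i$ is column $i$ of $\mathbf X$. We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, and $A\pm D=\{a\pm x:a\in A,\ x\in D\}$. All sets and decoders are measurable, and logarithms are natural. Limits are taken as $p\to\infty$, and "w.h.p." means with probability $1-o(1)$.

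### 1.1 Probabilistic Construction of Expander Matrices

The columns of $\mathbf X$ are independent, and each is uniform on the vectors in $\{0,1\}^n$ having exactly $d$ ones. As in [1], the ratio $\rho:=d/n$ is $\Theta(1)$ and at most $\frac12$. Thus $\rho$ may vary with $p$ within a fixed interval $[\rho_0,\frac12]$, where $\rho_0>0$. For suitable parameters, such matrices are expanders w.h.p., but we will not need this property.

### 1.2 Support Recovery: Problem Statement

Fix $k$ and $\sigma^2>0$, and let $b\in\mathbb R^k$ have non-zero entries. Draw $(S_1,\dots,S_k)$ uniformly from the ordered $k$-tuples of distinct elements of $[p]$, and place the value $b_j$ at position $S_j$. Then $S=\{S_1,\dots,S_k\}$ and

$$\mathbf Y=\sum_{j=1}^k b_j\mathbf X_{S_j}+\mathbf Z,\qquad \mathbf Z\sim N(\mathbf 0,\sigma^2\mathbf I), \tag{2}$$

with the tuple, the matrix and the noise independent.

When $b$ is fixed, the non-zero entries of $\beta$ are a uniformly random permutation of $b$, which is the discrete model of [1]. Drawing $b$ independently with i.i.d. Gaussian entries gives the continuous model of [1]. A decoder is a map $\hat S=\hat S(\mathbf X,\mathbf Y)$, and its error probability $P_{\rm e}:=\mathbb P[\hat S\ne S]$ is averaged over all of the randomness.

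### 1.3 Single-Measurement Distributions and Properties

Let $\xi_1,\dots,\xi_k\sim\mathrm{Bernoulli}(\rho)$ and $Z\sim N(0,\sigma^2)$ be independent. For $T\subseteq[k]$, set $U_T:=\sum_{j\in T}b_j\xi_j$, and let $f_T$ and $h_T$ be the density and differential entropy of $U_T+Z$. In particular, $h_\emptyset=\frac12\log(2\pi e\sigma^2)$. Define

$$I_T(b):=I(U_T;U_T+Z)=h_T-h_\emptyset,\qquad n^*(b):=\max_{\emptyset\ne T\subseteq[k]}\frac{|T|\log p}{I_T(b)}. \tag{3}$$

The quantity $I_T$ is denoted by $I_{s_{\rm dif},s_{\rm eq}}$ in [1, Eq. (16)], with $s_{\rm dif}=T$.

Since $f_T$ is a mixture of $N(\mu,\sigma^2)$ densities with $|\mu|\le\|b\|_1$, we have

$$|\log f_T(w)|\le C(1+w^2),\qquad f_T(w)\le Ce^{-w^2/(4\sigma^2)},$$

where $C$ depends only on $\sigma$ and an upper bound on $\|b\|_1$. Hence $\log f_T(U_T+Z)$ has bounded variance, and $I_T$ is continuous in $(\rho,b)$ by dominated convergence. Moreover, $I_T>0$ for $T\ne\emptyset$, because $U_T$ and $U_T+Z$ are correlated. For fixed $b$, we therefore have, uniformly in $\rho\in[\rho_0,\frac12]$,

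$$\operatorname{Var}[\log f_T(U_T+Z)]=O(1),\qquad I_T(b)=\Theta(1)\ \ (T\neq\emptyset),\qquad n^*(b)=\Theta(\log p). \tag{4}$$

## 2 Main Results

For a $k$-element set $s\subseteq[p]$, let $V_s$ be the span of $\{\mathbf X_i:i\in s\}$. The *least-squares decoder* is

$$\hat S:=\arg\min_{|s|=k}\operatorname{dist}(\mathbf Y,V_s), \tag{5}$$

with ties broken by any fixed rule. It uses only $\mathbf X$, $\mathbf Y$ and $k$.

### 2.1 Discrete Non-zero Entries

The following is [1, Thm. 1], with the added conclusion that the decoder can be taken to be (5).

**Theorem 1.** *Fix $k$, $b$, $\sigma^2$ and $\eta>0$ in the above setup. The least-squares decoder has $P_{\rm e}\to0$ if*

$$n\ge(1+\eta)\,n^*(b)\qquad\text{(Achievability)}, \tag{6}$$

*and every decoder has $P_{\rm e}\to1$ if*

$$n\le(1-\eta)\,n^*(b)\qquad\text{(Converse)}. \tag{7}$$

*Proof.* See Section 4. □

**Remark 1.** The threshold has a geometric meaning. The columns indexed by $T$, together with the noise, spread the observation over a volume of about $e^{nh_T}$. There are about $p^{|T|}$ ways to replace these columns, and each accounts for a noise ball of volume about $e^{nh_\emptyset}$. If $p^{|T|}e^{nh_\emptyset}\ll e^{nh_T}$, then the wrong balls are unlikely to contain the observation. If $p^{|T|}e^{nh_\emptyset}\gg e^{nh_T}$, then there is no room for disjoint decoding regions of the required size.

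### 2.2 Continuous Non-zero Entries

The following contains [1, Thm. 2], which is the case that $b$ has i.i.d. $N(0,\sigma_\beta^2)$ entries.

**Theorem 2.** *Fix $k$ and $\sigma^2$, and let $b$ be drawn independently from a fixed density on $\mathbb R^k$. For any sequence $n=n(p)$, both the optimal decoder and the least-squares decoder satisfy*

$$P_{\rm e}=\mathbb P[n\le n^*(b)]+o(1). \tag{8}$$

*Proof.* We average Theorem 1 over $b$; see Appendix A. □

## 3 Comparisons with Existing Proofs

The only earlier proof of these results that we know of is that of [1], which builds on [7]. Its main steps are replaced as follows.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Dependent rows | Change of measure, and a covariance expansion for pairs of rows (Lemmas 2 and 3, App. D) | Flip a few bits of an i.i.d. column |
| Achievability | $2^k-1$ tests per candidate using mixture likelihoods, then two further thresholding steps to remove the mixtures (App. B) | Add up the volumes of balls |
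| Strong converse | Information-spectrum bound, with the proof taken from [7, Thm. 2] | Add up the volumes of decoding regions |
| Continuous entries | A second pass through the proof, with truncation, log-determinant and $\chi^2$ estimates (Apps. C and E) | Average Theorem 1 |

The only tail bound that we use is Markov's inequality. On the other hand, the method of [1] also gives non-asymptotic bounds with finer remainder terms and extends to non-additive models, neither of which we attempt.

The individual ingredients of our proof have precedents:

- The decoder (5) was analyzed for Gaussian matrices by Wainwright [3]. Both he and Akçakaya and Tarokh [4] exploit the independence of the omitted columns from a wrong subspace, which in their setting leads to $\chi^2$ distributions. We use the same independence, with volume in place of Gaussianity.
- Jin, Kim and Rao [5] combine distance decoding with quantized coefficients, and pass from fixed to random coefficients by averaging.
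- The volume bounds for i.i.d. typical sets are standard [10]. The coupling of fixed-size and Bernoulli samples goes back to Hájek [11]. The stability of entropy under small perturbations is a known principle; see, for example, [12].
- The converse is a packing argument of the type used by Wolfowitz [13], with part of the support revealed as in [6, 7].

Our contribution is the observation that a single volume estimate, Lemma 1 below, survives the coupling and suffices for both halves of the theorem.

## 4 Proofs

Throughout this section, $b$ is fixed.

### 4.1 Preliminary Definitions

Let $N:=n+\log p$ and $m:=\lceil N^{2/3}\rceil$. Including $\log p$ in $N$ lets us treat all sequences $n(p)$ at once, even bounded ones. Since $\sqrt n/m\to0$, Markov's inequality gives, for any random variable $\Delta$,

$$\mathbb E|\Delta|=O(\sqrt n)\quad\Longrightarrow\quad|\Delta|\le m\ \text{ w.h.p.} \tag{9}$$

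For $T\subseteq[k]$, we split the observation as

$$\mathbf Y=\mathbf R_T+\mathbf W_T,\qquad \mathbf R_T:=\sum_{j\notin T}b_j\mathbf X_{S_j},\qquad \mathbf W_T:=\sum_{j\in T}b_j\mathbf X_{S_j}+\mathbf Z. \tag{10}$$

Note that $\mathbf W_\emptyset=\mathbf Z$, and that conditioning on $(S_1,\dots,S_k)$ does not change the law of $\mathbf W_T$.

### 4.2 Bounding the Volume

The following lemma states that $\mathbf W_T$ fits in a set of volume roughly $e^{nh_T}$, but in no set that is much smaller.

**Lemma 1.** *For each $T\subseteq[k]$, including $T=\emptyset$, the following hold.*

*(i) There is a deterministic set $A_T\subseteq\mathbb R^n$ with $\operatorname{vol}(A_T)\le e^{nh_T+o(N)}$ such that $\mathbf W_T\in A_T$ w.h.p.*

*(ii) For every $B\subseteq\mathbb R^n$, with remainder terms that do not depend on $B$,*

$$\mathbb P[\mathbf W_T\in B]\le e^{-nh_T+o(N)}\operatorname{vol}(B)+o(1). \tag{11}$$

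*Proof.* Generate each column in $\mathbf W_T$ independently as follows. Draw $n$ i.i.d. Bernoulli$(\rho)$ bits, and let $K$ be the number of ones. Then flip $K-d$ uniformly chosen ones if $K>d$, or $d-K$ uniformly chosen zeros if $K<d$. The result has weight $d$ and a permutation-invariant law, so it has the required distribution. Since $\mathbb E|K-d|\le\sqrt{\operatorname{Var}[K]}\le\sqrt n$, the total number of flips is at most $m$ w.h.p. by (9).

Let $\widetilde{\mathbf W}$ be defined like $\mathbf W_T$, with the same noise but with the columns taken before flipping. Each flip changes one of the $n$ coordinates by some $\pm b_j$. Hence, w.h.p., $\mathbf W_T-\widetilde{\mathbf W}$ lies in the deterministic set $D$ of all sums of at most $m$ such changes, and

$$|D|\le(2kn+1)^m=e^{o(N)}.$$

The entries of $\widetilde{\mathbf W}$ are i.i.d., with joint density $f(\mathbf w)=\prod_i f_T(w_i)$. By (4), the variable $-\log f(\widetilde{\mathbf W})$ has mean $nh_T$ and variance $O(n)$. By (9), it follows that $\widetilde{\mathbf W}$ lies w.h.p. in

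$$A:=\{\mathbf w:\ e^{-nh_T-m}\le f(\mathbf w)\le e^{-nh_T+m}\}.$$

The lower bound on $f$ gives $\operatorname{vol}(A)\le e^{nh_T+m}$, so (i) holds with $A_T:=A+D$. The upper bound on $f$ gives (ii):

$$\mathbb P[\mathbf W_T\in B]\le\mathbb P\big[\widetilde{\mathbf W}\in A\cap(B-D)\big]+o(1)\le e^{-nh_T+m}\,|D|\operatorname{vol}(B)+o(1).\qquad\square$$

### 4.3 Bounds on the Error Probability

**Theorem 3.** *The least-squares decoder satisfies*

$$P_{\rm e}\le\sum_{T\ne\emptyset}e^{|T|\log p-nI_T(b)+o(N)}+o(1). \tag{12}$$

*Proof.* Condition on $(S_1,\dots,S_k)$. Applying (9) to $\|\mathbf Y\|$ and to $\sigma^{-2}(\|\mathbf Z\|+\sqrt k)^2-n$, we have w.h.p. that

$$\|\mathbf Y\|\le m,\qquad\|\mathbf Z\|+\sqrt k\le r:=\sigma\sqrt{n+m}. \tag{13}$$

For each $k$-element set $s$, choose an orthonormal basis of $V_s$ depending only on the columns in $s$. Let $G_s$ consist of the at most $(2m+1)^k$ points of $V_s$ whose coordinates in this basis are integers in $[-m,m]$. For $T\ne\emptyset$, let $B_T$ be the union of the closed balls of radius $r$ centered at the points of $G_s$, over all $s$ with $S\setminus s=\{S_j:j\in T\}$.

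Suppose that (13) holds. The projection of $\mathbf Y$ onto $V_{\hat S}$ has norm at most $m$, and its distance from $\mathbf Y$ is at most $\operatorname{dist}(\mathbf Y,V_S)\le\|\mathbf Z\|$. Rounding its coordinates gives a point of $G_{\hat S}$ within distance $r$ of $\mathbf Y$. An error therefore implies that $\mathbf Y\in B_T$ for some $T\ne\emptyset$.

The $N(\mathbf 0,\frac{r^2}{n}\mathbf I)$ density is at least $(2\pi er^2/n)^{-n/2}$ on the ball of radius $r$ about the origin. Each of our balls thus has volume at most $(2\pi er^2/n)^{n/2}\le e^{nh_\emptyset+m/2}$. At most $p^{|T|}$ sets $s$ contribute to $B_T$, so

$$\operatorname{vol}(B_T)\le p^{|T|}(2m+1)^ke^{nh_\emptyset+m/2}=p^{|T|}e^{nh_\emptyset+o(N)}.$$

Finally, neither $B_T$ nor $\mathbf R_T$ involves the noise or the columns $\mathbf X_{S_j}$ with $j\in T$. The set $B_T-\mathbf R_T$ is therefore independent of $\mathbf W_T$. Conditioning on the other columns and applying Lemma 1(ii), we obtain

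$$\mathbb P[\mathbf Y\in B_T]=\mathbb P[\mathbf W_T\in B_T-\mathbf R_T]\le p^{|T|}e^{-n(h_T-h_\emptyset)+o(N)}+o(1).$$

Summing over the $2^k-1$ choices of $T$ gives (12). □

**Theorem 4.** *For every decoder and every $T\ne\emptyset$,*

$$1-P_{\rm e}\le e^{nI_T(b)-|T|\log p+o(N)}+o(1). \tag{14}$$

*Proof.* For each $k$-element set $s$, define

$$F_s:=\{\mathbf y\in\mathbf R_T+A_T:\ \hat S(\mathbf X,\mathbf y)=s\}.$$

Given $\mathbf X$ and $(S_j)_{j\notin T}$, these are fixed disjoint subsets of a translate of $A_T$, while $S$ is uniform on $\binom{p-k+|T|}{|T|}=\Theta(p^{|T|})$ sets. Hence, by Lemma 1(i),

$$\mathbb E[\operatorname{vol}(F_S)]\le p^{-|T|}e^{nh_T+o(N)}.$$

Correct decoding implies that $\mathbf Y\in F_S$ or $\mathbf W_T\notin A_T$, and the latter has probability $o(1)$. Given $\mathbf X$ and all of $(S_1,\dots,S_k)$, the set $F_S$ is fixed and $\mathbf Y$ is a fixed translate of $\mathbf Z=\mathbf W_\emptyset$. Applying Lemma 1(ii) to $\mathbf W_\emptyset$ and averaging, we obtain

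$$1-P_{\rm e}\le\mathbb P[\mathbf Y\in F_S]+o(1)\le e^{-nh_\emptyset+o(N)}\,\mathbb E[\operatorname{vol}(F_S)]+o(1).$$

The last two displays give (14). □

### 4.4 Proof of Theorem 1

Under either (6) or (7), we have $|n-n^*|=\Omega(n+n^*)$, which is $\Omega(N)$ by (4). Recall also from (4) that $I_T=\Theta(1)$ for $T\ne\emptyset$.

Under (6), every $T\ne\emptyset$ satisfies $nI_T-|T|\log p\ge(n-n^*)I_T=\Omega(N)$, so Theorem 3 gives $P_{\rm e}\to0$. Under (7), a set $T$ attaining the maximum in (3) satisfies $|T|\log p-nI_T=(n^*-n)I_T=\Omega(N)$, so Theorem 4 gives $P_{\rm e}\to1$. □

## 5 Conclusion

We have derived the exact support recovery threshold of [1] from one volume estimate, and shown that least squares attains it without knowing the signal values or the noise variance. Like [1], we have kept $k$ fixed. When $k$ grows with $p$, the costs of the bit flips and of the sum over $T$ need no longer be negligible, and a sharper form of Lemma 1 would be required.

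## Appendix A: Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence along which (8) holds. We may therefore assume that $\rho\to\bar\rho\in[\rho_0,\frac12]$ and $n/\log p\to\alpha\in[0,\infty]$. Almost surely, $b$ has no zero entry. For such $b$, continuity in $\rho$ gives

$$\frac{n^*(b)}{\log p}\to c(b):=\max_{T\ne\emptyset}\frac{|T|}{I_T(b)}\bigg|_{\rho=\bar\rho}.$$

We first check that $\mathbb P[c(b)=\alpha]=0$. Fix $b$, a set $T\ne\emptyset$ and numbers $0<u<t$, and take $\rho=\bar\rho$. With independent $N(0,\sigma^2)$ noises $Z_1$ and $Z_2$, let

$$Y_1=uU_T+Z_1,\qquad Y_2=\sqrt{t^2-u^2}\,U_T+Z_2.$$

A rotation takes $(Y_1,Y_2)$ to $(tU_T+Z,Z')$, where $Z$ and $Z'$ are again independent noises. By the chain rule,

$$I_T(tb)=I(U_T;Y_1,Y_2)=I_T(ub)+I(U_T;Y_2\mid Y_1).$$

The last term is positive, since given any value of $Y_1$, the variable $U_T$ is still non-constant and hence correlated with $Y_2$. Thus $c(tb)$ is strictly decreasing in $t>0$. The set $\{c=\alpha\}$ meets each ray from the origin at most once, so it has Lebesgue measure zero.

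Now condition on $b$ and apply Theorem 1.

- If $c(b)<\alpha$, then (6) holds for some $\eta>0$ and all large $p$. The conditional error probability of least squares tends to zero.
- If $c(b)>\alpha$, then (7) holds for some $\eta>0$ and all large $p$. The conditional error probability of every decoder tends to one.

Write $P_{\rm e}^{\rm LS}$ and $P_{\rm e}^{\rm opt}$ for the error probabilities of the two decoders. The rule (5) does not depend on $b$, so $P_{\rm e}^{\rm opt}\le P_{\rm e}^{\rm LS}$. Bounded convergence now gives

$$\mathbb P[c(b)>\alpha]\le\liminf P_{\rm e}^{\rm opt}\le\limsup P_{\rm e}^{\rm LS}\le\mathbb P[c(b)>\alpha],$$

and also $\mathbb P[n\le n^*(b)]\to\mathbb P[c(b)>\alpha]$. This proves (8) for both decoders. □
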